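# Polynomial Lower Bounds for Randomized Mechanisms with Predictions in Multi-Facility Location Games with Candidate Locations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the location of $k\ge 2$ identical facilities at candidate locations under the social cost objective, where each of $n$ agents may be located anywhere and uses her nearest facility. Constant approximation ratios are known for strategy-proof mechanisms that locate one facility at a candidate location, and for randomized ones that locate two facilities without restrictions. We prove that no constant is possible when the two features are combined, even with randomization and predictions. For every fixed $k\ge2$, in the worst case over finite candidate sets, every mechanism that is strategy-proof in expectation has approximation ratio $\Omega(\sqrt n/\log^{5/2}n)$ on the real line, and $\Omega(n)$ on trees and in the Euclidean plane. The same bounds hold for robustness under any form of prediction. When an optimal solution is predicted, we also show that consistency $\alpha$ and robustness $\beta$ must satisfy $\alpha^2\beta=\Omega(n)$ on the line, already with $k+2$ candidate locations. This number is the smallest possible, since with $k+1$ candidate locations a deterministic group strategy-proof mechanism has constant consistency and robustness in every metric space.

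**Keywords** Mechanism design with predictions · Facility location · Candidate locations · Randomized mechanisms · Lower bounds

## 1 Introduction

An algorithm with predictions is judged by two quantities [13]. Its *consistency* is its guarantee when the prediction is correct, and its *robustness* is its guarantee when the prediction is arbitrary. Agrawal et al. [1] and Xu and Lu [18] carried this framework to mechanism design, where the obstacle to optimality is that agents must have no reason to lie.

Fang et al. [5] applied the framework to facility location with *candidate locations*, where a facility may be built only at prescribed sites. For one facility on the line under the social cost, they determined the optimal deterministic trade-off, in which both guarantees are constants. They closed with three questions. Is there a good trade-off for two facilities? Can one go beyond the line? Does randomization help?

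There is a natural reason to expect good answers. For one facility, rounding the median to its closest candidate location preserves strategy-proofness and loses only a factor of 3 [6]. For two facilities without candidate locations, the randomized Proportional mechanism is strategy-proof and 4-approximate in every metric space [11]. One might hope to round this mechanism too, and then improve it with predictions.

We show that no mechanism can achieve such a guarantee. As soon as there are two facilities, candidate locations force the approximation ratio of every randomized strategy-proof mechanism to grow polynomially with the number of agents. Beyond the line, it must grow at least linearly.

### 1.1 Related Work

**Mechanisms with Predictions.** Agrawal et al. [1] introduced a confidence parameter that controls how much a facility location mechanism relies on its prediction. With such a parameter $\gamma\in[0,1)$, Fang et al. [5] obtained consistency $\frac{3-\gamma}{1+\gamma}$ and robustness $\frac{3+\gamma}{1-\gamma}$ for one facility with candidate locations on the line. Xu and Lu [18] gave a deterministic mechanism for two unrestricted facilities on the line, with both guarantees linear in $n$.

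**Facility Location Games.** Procaccia and Tennenholtz [15] initiated the study of approximate mechanisms without money. For two unrestricted facilities on the line, the best deterministic ratio is $n-2$ [7,11,15]. Lu et al. [11] obtained a randomized ratio of 4. Ma and Peng [14] improved it to $11/3$ in Ptolemaic spaces, which include trees and Euclidean spaces. They also raised the randomized lower bound from $1.045$ [12] to $(1+\sqrt2)/2$. Aziz et al. [2] gave an 8-approximation for three facilities on the line.

With candidate locations, Feldman et al. [6] showed that the optimal ratios for one facility on the line are 3 for deterministic mechanisms and 2 for randomized ones. Closest to our model, Tang et al. [16] gave a deterministic group strategy-proof $(2n-3)$-approximation for two facilities on the line; see also Walsh [17]. To our knowledge, no super-constant lower bound was known for randomized mechanisms in this model.

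Kanellopoulos et al. [9,10] considered a different model, in which an agent pays her total distance to the facilities she approves. There, randomization gives a constant ratio in every metric space [9]. Caragiannis et al. [3] proved strong lower bounds for choosing several candidates from rankings alone. Those bounds come from missing information, whereas our mechanisms receive exact locations.

Our proofs place agents near points of indifference between candidate locations. This device appears in [5,6], and it is related to the analysis of holes in image sets of deterministic mechanisms in [7,11]. The rigidity of randomized strategy-proof voting on unrestricted domains goes back to Gibbard [8], but we use no characterization theorem.

### 1.2 Our Contribution

All results concern the social cost. In the lower bounds, $k\ge2$ is fixed and the candidate set may depend on $n$ and on the guarantees to be ruled out. We assume only strategy-proofness in expectation. In particular, mechanisms need not be anonymous, and they may open locations that nobody wants.

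**The Real Line.** Every mechanism has approximation ratio, and hence robustness, $\Omega(\sqrt n/\log^{5/2}n)$ (Theorem 2). If an optimal solution is predicted, consistency $\alpha$ and robustness $\beta$ satisfy $\alpha^2\beta=\Omega(n)$ (Theorem 3). Thus constant consistency forces linear robustness.

For two facilities we also settle the case of mechanisms that depend only on the agents' closest candidate locations. For these, any finite robustness forces consistency $\Omega(n)$ (Theorem 4), which matches the mechanism of [16] up to a constant factor.

**Trees and the Euclidean Plane.** Every mechanism has approximation ratio and robustness $\Omega(n)$, already with $k+3$ candidate locations (Theorem 5). For two facilities, this holds on every network with a vertex of degree at least three (Corollary 1).

**The Number of Candidate Locations.** Theorem 3 uses only $k+2$ candidate locations. With $k+1$ of them, the guarantees of [5] can be achieved in every metric space (Theorem 1).

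### 1.3 Paper Organization

Section 2 gives the model and two basic lemmas. Section 3 treats $k+1$ candidate locations. Section 4 proves the lower bounds on the line, and Section 5 proves those on trees and in the plane. Section 6 lists the remaining questions.

## 2 Preliminaries

Let $(X,d)$ be a metric space and $M\subseteq X$ a finite, publicly known set of candidate locations, or *candidates* for short. Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in X$, which need not belong to $M$. We call $\mathbf x=(x_1,\dots,x_n)$ a *profile*.

**The $k$-facility location game.** A *solution* is a nonempty set $S\subseteq M$ with $|S|\le k$. An agent at $t$ has cost $d(t,S)=\min_{s\in S}d(t,s)$. The *social cost* is
$$SC(\mathbf x,S)=\sum_{i\in N}d(x_i,S),$$
and $OPT$ denotes its minimum over all solutions. A *(randomized) mechanism* $f$ maps each profile to a random solution. It may depend on $X$, $M$, $n$ and $k$.

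**Strategyproofness.** A mechanism is *strategy-proof* (SP) if, for all $\mathbf x$, $i$ and $x_i'$,
$$\mathbb E\,d(x_i,f(\mathbf x))\le \mathbb E\,d(x_i,f(x_i',\mathbf x_{-i})).$$
It is *group strategy-proof* (GSP) if no joint misreport strictly benefits every member of a coalition. It is *anonymous* if permuting the reports does not change its outcome.

**Approximation ratio.** A mechanism is *$\rho$-approximate* if $\mathbb E\,SC(\mathbf x,f(\mathbf x))\le\rho\cdot OPT$ for every profile. We often use two consequences of this inequality. If every solution in an event $\mathcal E$ has social cost at least $C>0$, then
$$\Pr[\mathcal E]\le \rho\cdot OPT/C. \tag{1}$$
If $m$ agents are located at $t$, then
$$\mathbb E\,d(t,f(\mathbf x))\le \rho\cdot OPT/m. \tag{2}$$

**Mechanisms with predictions.** A mechanism with predictions $f(\mathbf x,\hat o)$ also receives a solution $\hat o$, and it must be SP for every fixed $\hat o$. It is *$\alpha$-consistent* if its expected social cost is at most $\alpha\cdot OPT$ whenever $\hat o$ is optimal for $\mathbf x$. It is *$\beta$-robust* if this cost is at most $\beta\cdot OPT$ for every $\hat o$.

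Fixing the prediction turns a $\beta$-robust mechanism into a $\beta$-approximate one. Hence a lower bound on the approximation ratio is also a lower bound on robustness. This remains true for other forms of prediction, such as a prediction of the whole profile.

The first lemma is the partial group strategy-proofness of Lu et al. [11].

**Lemma 1** *Under an SP mechanism, agents who share a location $t$ cannot lower their expected cost by a joint misreport.*

*Proof* Change their reports one at a time. Each change is a deviation by an agent whose current report is $t$, so it cannot decrease the expected distance from $t$ to the outcome. □

We apply Lemma 1 without further mention whenever a group deviates.

**Lemma 2** *Let $f$ be SP with a finite approximation ratio, and let $t$ be a candidate closest to $y\in X$. Suppose that some solution contains $t$ and the locations of all agents other than $i$. Then, with probability 1, $f(y,\mathbf x_{-i})$ contains a candidate closest to $y$.*

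*Proof* The profile $(t,\mathbf x_{-i})$ has $OPT=0$, so its outcome contains $t$ with probability 1. An agent at $y$ can report $t$, and therefore $\mathbb E\,d(y,f(y,\mathbf x_{-i}))\le d(y,M)$. No solution gives her a cost below $d(y,M)$, so her cost equals $d(y,M)$ with probability 1. □

## 3 Facility Location Game with $k+1$ Candidate Locations

When $|M|=k+1$, it suffices to choose one candidate to omit. Chen et al. [4] studied this elimination problem without predictions. Mechanism 1 combines their idea of projecting agents onto their closest candidates with the confidence parameter of [1,5]. We include it to show where the lower bounds begin.

**Mechanism 1**

**Input:** A profile $\mathbf x$; candidates $M$ with $|M|=k+1$; a prediction $\hat o$; $\gamma\in[0,1)$.
**Output:** A solution. All ties are broken by a fixed order on $M$.

1. For each $z\in M$, let $n_z$ be the number of agents whose closest candidate is $z$. Set $w(z)=n_z\cdot d(z,M\setminus\{z\})$.
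2. Let $\hat z$ be the first candidate outside $\hat o$. Give $\hat z$ the score $(1-\gamma)w(\hat z)$, and every other $z$ the score $(1+\gamma)w(z)$.
3. Return $M\setminus\{z\}$, where $z$ has the minimum score.

**Theorem 1** *In every metric space with $|M|=k+1$, Mechanism 1 is deterministic, anonymous and GSP. Under the social cost objective, it is $\frac{3-\gamma}{1+\gamma}$-consistent and $\frac{3+\gamma}{1-\gamma}$-robust.*

*Proof* Anonymity is immediate. Let $z$ be the candidate omitted under truthful reports.

**GSP:** An agent not counted in $n_z$ already has her minimum possible cost. Misreports by agents counted in $n_z$ can neither raise the score of $z$ nor lower any other score. So $z$ remains omitted.

**Robustness:** Let $M\setminus\{z^*\}$ be optimal. The triangle inequality gives
$$SC(\mathbf x,M\setminus\{z\})\le\sum_{i\in N}d(x_i,M)+w(z)\le OPT+w(z).$$
Every agent $i$ counted in $n_{z^*}$ satisfies $d(z^*,M\setminus\{z^*\})\le 2d(x_i,M\setminus\{z^*\})$. Hence $w(z^*)\le 2\,OPT$. Since $w(z)\le\frac{1+\gamma}{1-\gamma}w(z^*)$, the ratio is at most $\frac{3+\gamma}{1-\gamma}$.

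**Consistency:** If $\hat o$ is optimal, we may take $z^*=\hat z$. Then either $z=z^*$ and the outcome is optimal, or $w(z)\le\frac{1-\gamma}{1+\gamma}w(z^*)$. The ratio is therefore at most $\frac{3-\gamma}{1+\gamma}$. □

## 4 Facility Location Game on the Real Line

All profiles in this section consist of:

- a group $O$ of $n_0$ agents at $0$;
- a group $A$ of $n_A$ agents at a common location $u$;
- a single agent $B$ at a location $v$;
- one agent at each of $k-2$ remote candidates $e_1,\dots,e_{k-2}$.

Thus $n_0=n-n_A-(k-1)$. We write $E=\{e_1,\dots,e_{k-2}\}$, which is empty when $k=2$. We denote the profile by $(u,v)$ and its random outcome by $S(u,v)$.

### 4.1 Robustness

**Theorem 2** *Fix $k\ge2$. For every sufficiently large $n$, there is a set of $O(\log n)$ candidates on the real line on which every randomized SP mechanism has approximation ratio $\Omega(\sqrt n/\log^{5/2}n)$ under the social cost objective. The same bound holds for the robustness of every SP mechanism with predictions.*

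The idea is to let $A$ and $B$ compete for one facility, with $B$ far to the left. As $A$ moves to the right, its probability of winning must rise from nearly 0 to nearly 1. Suppose it rises noticeably between consecutive candidates $a<b$.

Now place $A$ at a point where it slightly prefers $a$ to $b$. It must do as well as it would by reporting $b$. The additional probability cannot go to $a$, because a group at $a$ would imitate this report, so it goes to $b$. But then a single agent at $b$, who cannot obtain $b$ truthfully, obtains it by pretending to be far to the left. The next lemma makes this precise.

**Lemma 3** *Let $k\ge 2$, and let $\rho,r,L$ be positive integers with*
$$L\ge 12r,\qquad L^r\ge\rho^2L^5,\qquad n\ge 2\rho^2L^5+k.$$
*Then there is a set of $k+r+1$ candidates on the real line on which no SP mechanism is $\rho$-approximate.*

*Proof* Set $D=L^r$, $e_j=-D-jnD$ and $n_A=\rho L^3$, and let
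$$M=E\cup\{-D,0\}\cup\{1,L,L^2,\dots,L^r\}.$$
The assumptions give
$$n_0\ge\rho n_AL^2\qquad\text{and}\qquad D\ge\rho n_AL^2. \tag{3}$$
A solution that omits a point of $E$ has social cost at least $nD$.

Suppose that an SP mechanism is $\rho$-approximate on $M$. For $u>0$ and $v\in M$, the solution $E\cup\{0,v\}$ shows that the profile $(u,v)$ has $OPT\le n_Au$. By (2) and (3),
$$\mathbb E\,d(0,S(u,v))\le u/L^2. \tag{4}$$

For $t>0$, define the *gain* of a solution, relative to a facility at $0$, by
$$g(t,S)=t-d(t,S\cup\{0\})=\max_{s\in S\cup\{0\}}\bigl(t-|t-s|\bigr).$$
The triangle inequality gives $t-g(t,S)\le d(t,S)\le t-g(t,S)+d(0,S)$. Hence, if agents at $t$ can change the outcome from $S$ to $S'$ by misreporting, strategy-proofness implies
$$\mathbb E\,g(t,S)\ge\mathbb E\,g(t,S')-\mathbb E\,d(0,S'). \tag{5}$$

For a positive candidate $u$, let $\pi(u)=\Pr[u\in S(u,-D)]$. Fix consecutive positive candidates $a$ and $b=La$. We claim that
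$$\pi(b)\le\pi(a)+11/L. \tag{6}$$

Let $x=\frac12\bigl(b+(1-\frac1L)a\bigr)$, so that $a<x<b$. Every candidate to the left of $a$ is at most $a/L$, and every candidate to the right of $b$ exceeds $2b$. Therefore
$$a\,\mathbf 1[a\in S]\le g(a,S)\le a\,\mathbf 1[a\in S]+a/L,$$
$$b\,\mathbf 1[b\in S]\le g(b,S)\le b\,\mathbf 1[b\in S]+a,$$
and
$$g(x,S)\ \begin{cases}=a&\text{if }a\in S,\\ =(1-1/L)a&\text{if }a\notin S\text{ and }b\in S,\\ \in[0,a/L]&\text{otherwise.}\end{cases}$$
We prove (6) in five steps.

**Step 1: the profile $(a,b)$.** The solution $E\cup\{0,a\}$ shows that $OPT\le b$. Omitting $a$ costs at least $n_Aa/2$. By (1), (2) and $n_0\ge n_A$,
$$\Pr[a\notin S(a,b)]\le\frac{2}{L^2},\qquad \mathbb E\,d(0,S(a,b))\le\frac{a}{L^2}.$$

**Step 2: the profile $(x,b)$.** Group $A$ can report $a$. By (5) and Step 1,
$$\mathbb E\,g(x,S(x,b))\ge a(1-3/L^2).$$
Since $g(x,S)\le a-\frac aL\mathbf 1[a\notin S]$, we obtain $\Pr[a\notin S(x,b)]\le3/L$.

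A solution containing both $a$ and $b$ either omits a point of $E$ or equals $E\cup\{a,b\}$. In both cases it costs at least $n_0a$. Here $OPT\le n_Ab$, so by (1) and (3) such solutions have total probability at most $1/L$. Thus
$$\Pr[b\in S(x,b)]\le 4/L.$$

**Step 3: agent $B$ reports $-D$.** Apply (5) to this deviation from the profile $(x,b)$. By Step 2 and (4),
$$\frac{4b}{L}+a\ \ge\ b\Pr[b\in S(x,-D)]-\frac b{L^2}.$$
Hence $\Pr[b\in S(x,-D)]\le6/L$.

**Step 4: group $A$ at $a$ reports $x$.** Apply (5) to this deviation from the profile $(a,-D)$. By (4) and $x\le La$,
$$a\,\pi(a)+\frac aL\ \ge\ a\Pr[a\in S(x,-D)]-\frac aL.$$
Hence $\Pr[a\in S(x,-D)]\le\pi(a)+2/L$.

**Step 5: group $A$ at $x$ reports $b$.** Apply (5) to this deviation from the profile $(x,-D)$. By (4),
$$a\Bigl(\Pr[a\in S(x,-D)]+\Pr[b\in S(x,-D)]+\frac1L\Bigr)\ \ge\ \Bigl(1-\frac1L\Bigr)a\,\pi(b)-\frac aL.$$
The right side is at least $a(\pi(b)-2/L)$. By Steps 3 and 4, the left side is at most $a(\pi(a)+9/L)$. This proves (6).

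It remains to examine the first and last positive candidates. At the profile $(1,-D)$ we have $OPT\le n_A$. A solution containing $1$ omits one of the $k$ points of $E\cup\{-D,0\}$, so it costs at least $\min\{n_0,D\}$. By (1) and (3), $\pi(1)\le1/L^2$.

At the profile $(D,-D)$, the solution $E\cup\{0,D\}$ shows that $OPT\le D$. Omitting $D$ costs at least $n_AD/2$. By (1), $\pi(D)\ge1-2/L^3\ge1-1/L^2$.

Summing (6) over the $r$ consecutive pairs now gives
$$1-\frac2{L^2}\le\pi(D)-\pi(1)\le\frac{11r}{L}\le\frac{11}{12},$$
which is impossible for $L\ge12$. □

*Proof of Theorem 2* Take
$$r=\lceil\log_2n\rceil,\qquad L=12r,\qquad \rho=\Bigl\lfloor\sqrt{(n-k)/(2L^5)}\Bigr\rfloor.$$
For large $n$ we have $\rho\ge1$ and $\rho^2L^5\le n\le L^r$. So Lemma 3 applies, and $\rho=\Omega(\sqrt n/\log^{5/2}n)$. □

A constant number of candidates gives almost the same exponent. For fixed $\varepsilon\in(0,1/2)$, take $r=\lceil 5/(2\varepsilon)\rceil$ and $L=\max\{12r,\lceil n^{1/r}\rceil\}$. Lemma 3 then gives the bound $\Omega(n^{1/2-\varepsilon})$ with $k+O(1/\varepsilon)$ candidates.

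### 4.2 The Trade-off between Consistency and Robustness

We next show that good consistency makes the robustness worse still.

**Theorem 3** *Let $k\ge2$, $\alpha,\beta\ge1$ and $n\ge2500\,\alpha^2\beta+k$. There is a set of $k+2$ candidates on the real line on which no randomized SP mechanism with predictions is both $\alpha$-consistent and $\beta$-robust under the social cost objective.*

*Proof* Set $n_A=\lceil2\alpha\rceil$, $c=3+200\beta n_A$ and $e_j=-jnc$, and let
$$M=E\cup\{0,2,3,c\}.$$
Since $n_A\le3\alpha$, we have $c\le603\alpha\beta$ and $n_0\ge 2497\alpha^2\beta\ge4\alpha c$. Let $y=\frac12(c+3-\frac1{100})$. The unique candidate closest to $y$ is $3$, and
$$d(y,c)=d(y,3)+\tfrac1{100},\qquad d(y,z)\ge d(y,3)+1\quad\text{for }z\in M\setminus\{3,c\}.$$

Suppose that a mechanism as in the statement exists, and fix the prediction $\hat o=E\cup\{0,2\}$. At a profile $(2,v)$ with $v\in\{3,y\}$, the solution $\hat o$ costs $1+d(v,3)$. Every other solution omits a point of $\hat o$ and costs at least $n_A+d(v,3)$. So $\hat o$ is the unique optimum of both profiles, and consistency applies to both.

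Write $S^*=S(2,y)$. We bound $\Pr[2\in S^*]$ from both sides.

**Lower bound:** By Lemma 2, $3\in S(3,y)$ with probability 1. Group $A$ can report $3$, so
$$\mathbb E\,d(2,S^*)\le1.$$
At the profile $(2,3)$ we have $OPT=1$, and (1) gives $\Pr[S(2,3)\ne\hat o]\le\alpha/n_A\le1/2$. Thus $B$ has expected cost at least $1/2$ there. She can report $y$, so
$$\mathbb E\,d(3,S^*)\ge1/2.$$

Every solution $S$ satisfies
$$3\,d(2,S)-d(3,S)\ge3-4\cdot\mathbf 1[2\in S].$$
Indeed, if $2\in S$, the left side is at least $-1$. If $2\notin S$ and $3\in S$, it equals 3. Otherwise $d(2,S)\ge2$, and the left side is at least $2d(2,S)-1\ge3$. Taking expectations gives $\Pr[2\in S^*]\ge1/8$.

**Upper bound:** At the profile $(2,c)$, the solution $E\cup\{0,c\}$ shows that $OPT\le2n_A$. By robustness, (1) and (2),
$$\Pr[c\notin S(2,c)]\le\frac{2\beta n_A}{c-3}=\frac1{100},\qquad \mathbb E\,d(0,S(2,c))\le\frac{2\beta n_A}{n_0}\le\frac1{400}.$$
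The excess cost $d(y,S)-d(y,3)$ is nonnegative. It is at most $1/100$ if $c\in S$, and it is always at most $3+d(0,S)$. Since $B$ at $y$ can report $c$,
$$\Pr[S^*\cap\{3,c\}=\emptyset]\le\mathbb E\,d(y,S^*)-d(y,3)\le\frac1{100}+\frac3{100}+\frac1{400}<\frac1{20}.$$

A solution that contains $2$ and meets $\{3,c\}$ omits a point of $E\cup\{0\}$, so it costs at least $2n_0$. The profile $(2,y)$ has $OPT=y-2\le c/2$. By consistency and (1), such solutions have total probability at most $\alpha c/(4n_0)\le1/16$. Therefore
$$\Pr[2\in S^*]<\frac1{20}+\frac1{16}<\frac18,$$
a contradiction. □

Taking $\alpha=\beta$ shows that, without predictions, $k+2$ candidates already force an approximation ratio of $\Omega(n^{1/3})$.

Following the terminology of [6], call a mechanism a *voting mechanism* if its outcome distribution is unchanged whenever a report is replaced by another with the same unique closest candidate. Any mechanism that first rounds the reports to candidates is of this kind. For such mechanisms, no finite robustness allows sublinear consistency.

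**Theorem 4** *Let $k=2$, $n\ge5$, $1\le\alpha<\lfloor (n-1)/2\rfloor$ and $1\le\beta<\infty$. There is a set of four candidates on the real line on which no randomized SP voting mechanism with predictions is both $\alpha$-consistent and $\beta$-robust under the social cost objective.*

*Proof* Let $n_A=\lfloor(n-1)/2\rfloor$, so that $n_0\ge n_A$. Choose $\varepsilon>0$ with $(1-4\varepsilon)n_A>\alpha$. Set
$$c=3+2\beta n_A/\varepsilon,\qquad M=\{0,2,3,c\},\qquad y=(c+3-\varepsilon)/2,\qquad \hat o=\{0,2\}.$$

Suppose that such a mechanism exists. The profile $(2,c)$ has $OPT\le 2n_A$, so $\Pr[c\notin S(2,c)]\le\varepsilon$ by (1). The excess cost $d(y,S)-d(y,3)$ lies in $[0,3]$. It is at most $\varepsilon$ if $c\in S$, and at least 1 if $S$ misses $\{3,c\}$. Since $B$ at $y$ can report $c$, the outcome $S(2,y)$ meets $\{3,c\}$ with probability at least $1-4\varepsilon$.

For a voting mechanism, $S(2,3)$ has the same distribution as $S(2,y)$. At the profile $(2,3)$, the prediction is optimal and costs 1, while every solution meeting $\{3,c\}$ costs at least $n_A$. Hence $\alpha\ge(1-4\varepsilon)n_A$, a contradiction. □

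The $(2n-3)$-approximate mechanism of Tang et al. [16] opens the candidates closest to the leftmost and rightmost agents. It is a voting mechanism, so Theorem 4 is tight up to a constant factor.

## 5 Facility Location Game on Trees and in the Plane

Beyond the line, an agent can be almost indifferent among three well-separated candidates. We use this to obtain a linear bound. Trees are continuous, so agents may be located on their edges.

**Theorem 5** *Let $k\ge2$ and $n\ge k+1$. In the Euclidean plane, and also on a suitable tree, there is a set of $k+3$ candidates on which every randomized SP mechanism has approximation ratio at least*
$$\frac1{100k}\Bigl\lfloor\frac{n-1}k\Bigr\rfloor$$
*under the social cost objective. The same bound holds for the robustness of every SP mechanism with predictions.*

In the construction, a distant agent can demand a remote facility, which leaves two large groups with only one facility between them. Either group can prevent this by reporting a nearby candidate that the distant agent likes slightly more. To remove both incentives, the mechanism must often open one of these nearby candidates. A single agent located at one of them then gains by pretending to be distant.

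We first describe the geometry. Let $H=10n^2$, and note that $H/k\ge30$.

**Lemma 4** *In the Euclidean plane, and also on a suitable tree, there are a point $y$, a number $\Delta\in(0,4]$ and candidates*
$$M=\{p_1,b_1,b_2,p_2,c\}\cup E,\qquad |E|=k-2,$$
*with the following properties.*

1. *The points $p_1,b_1,b_2,p_2$ have the same mutual distances as $-5,-1,1,5$ on the line.*
2. *We have $d(y,b_1)=d(y,b_2)=H$ and $d(y,c)=H+\Delta/100$. Every other candidate is at distance $H+\Delta$ from $y$.*
3. *Each point of $E\cup\{c\}$ is at distance at least $H/k$ from every other candidate.*

*Proof* For the tree, take the segment $[-5,5]$ and join its midpoint to $y$ by an edge of length $H-1$. Set $\Delta=4$. Join each point of $E\cup\{c\}$ to $y$ by its own edge of the required length.

In the plane, put $p_1,b_1,b_2,p_2$ at $(-5,0),(-1,0),(1,0),(5,0)$. Set
$$y=\bigl(0,\sqrt{H^2-1}\bigr),\qquad \Delta=\sqrt{H^2+24}-H.$$
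Put the $k-1$ points of $E\cup\{c\}$ at the required distances from $y$, in the directions making angles $\pi/k,\dots,(k-1)\pi/k$ with the horizontal axis. These points lie above $y$, so their distance from that axis is at least $H/2\ge H/k$. Their mutual distances are at least $2H\sin\frac{\pi}{2k}\ge 2H/k$. □

The next lemma compares the costs at $p_1,p_2$ with those at $b_1,b_2$. For a solution $S$, write
$$\Phi(S)=d(p_1,S)+d(p_2,S),\qquad\Psi(S)=d(b_1,S)+d(b_2,S).$$

**Lemma 5** *Every solution $S$ satisfies $4\Phi(S)-3\Psi(S)\ge10-34\cdot\mathbf 1[p_1,p_2\in S]$.*

*Proof* The triangle inequality gives $\Psi\le\Phi+8$, so $4\Phi-3\Psi\ge\Phi-24\ge-24$. This settles the case $p_1,p_2\in S$. Now suppose that $S$ omits $p_1$ or $p_2$.

- If $S$ contains $b_1$ or $b_2$, then $\Phi\ge4$ and $\Psi\le2$.
- If $S$ contains neither $b_1$ nor $b_2$, but contains $p_1$ or $p_2$, then $\Phi=\Psi=10$.
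- If $S$ contains none of the four points, then $\Phi\ge2H/k\ge60$.

In each case $4\Phi-3\Psi\ge10$. □

*Proof of Theorem 5* Use the candidates of Lemma 4, and let $m=\lfloor(n-1)/k\rfloor$. Single out an agent $B$ and divide the others into $k$ groups of size at least $m$. Place one group at each point of $E$. Let $S(u_1,u_2,v)$ be the outcome when the two remaining groups report $u_1$ and $u_2$ and agent $B$ reports $v$.

Consider an SP mechanism with a finite ratio $\rho$. Write $\delta=\rho/m$ and $S^*=S(p_1,p_2,y)$.

**Step 1: $\mathbb E\,\Phi(S^*)\le8+4\delta$.** The profile $(b_1,p_2,b_2)$ has $OPT\le2$. A solution containing $b_2$ omits one of the $k$ points of $E\cup\{b_1,p_2\}$, so it costs at least $2m$. By (1), $b_2$ is open with probability at most $\delta$. Hence $B$ has expected cost at least $2(1-\delta)$ at this profile.

Let $S'=S(b_1,p_2,y)$. By Lemma 2 with $t=b_1$, the outcome $S'$ contains $b_1$ or $b_2$ with probability 1. Thus $d(b_2,S')\le2\cdot\mathbf 1[b_2\notin S']$ with probability 1. Since $B$ at $b_2$ can report $y$, we obtain $\Pr[b_2\notin S']\ge1-\delta$.

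It follows that $S'$ contains $b_1$ with probability at least $1-\delta$, and otherwise contains $b_2$. The group at $p_1$ can report $b_1$, so
$$\mathbb E\,d(p_1,S^*)\le\mathbb E\,d(p_1,S')\le4+2\delta.$$
The same argument with the indices exchanged gives $\mathbb E\,d(p_2,S^*)\le 4+2\delta$.

**Step 2: $\mathbb E\,\Psi(S^*)\ge8-8\delta$.** For $i\in\{1,2\}$, the profile $(p_1,p_2,b_i)$ has $OPT\le4$. Every solution other than $E\cup\{p_1,p_2\}$ costs at least $4m$. By (1), the outcome is $E\cup\{p_1,p_2\}$ with probability at least $1-\delta$, and then $B$ pays 4. She can report $y$, so $\mathbb E\,d(b_i,S^*)\ge4(1-\delta)$.

**Step 3: $\Pr[p_1,p_2\in S^*]\le\frac1{100}+(2k+1)\delta$.** At the profile $(p_1,p_2,c)$, the solution $E\cup\{p_1,c\}$ shows that $OPT\le10n$. Omitting $c$ costs at least $H/k$. By (1),
$$\Pr[c\notin S(p_1,p_2,c)]\le\frac{10nk\rho}H=\frac{k\rho}n\le\delta.$$
The excess cost $d(y,S)-H$ lies in $[0,\Delta]$. It is at most $\Delta/100$ if $c\in S$, and it equals $\Delta$ if $S$ misses $\{b_1,b_2,c\}$. Since $B$ at $y$ can report $c$,
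$$\Pr[S^*\cap\{b_1,b_2,c\}=\emptyset]\le\frac1{100}+\delta.$$

Now consider a solution that contains $p_1$ and $p_2$ and also meets $\{b_1,b_2,c\}$. For $k=2$ there is none. For $k\ge3$ it omits a point of $E$, so it costs at least $mH/k$. The profile $(p_1,p_2,y)$ has $OPT\le H+\Delta\le2H$. By (1), such solutions have total probability at most $2k\delta$. This completes Step 3.

Taking expectations in Lemma 5 and applying the three steps, we get
$$8+40\delta\ \ge\ 4\,\mathbb E\,\Phi(S^*)-3\,\mathbb E\,\Psi(S^*)\ \ge\ 10-34\Bigl(\frac1{100}+(2k+1)\delta\Bigr).$$
Hence $(68k+74)\delta\ge1.66$. Since $68k+74\le105k$, it follows that $\delta\ge1/(100k)$. □

A *network* is a finite connected graph with at least one edge and positive edge lengths, viewed as a continuous metric space.

**Corollary 1** *In the worst case over finite candidate sets, the bound of Theorem 2 holds on every network, including the cycle. For $k=2$, the bound of Theorem 5 holds on every network with a vertex of degree at least three.*

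*Proof* Both proofs use finitely many points and are invariant under scaling. Every network contains an isometric copy of a short segment. For $k=2$, the tree of Lemma 4 consists of three segments with a common endpoint. After scaling, it embeds isometrically around any vertex of degree at least three. □

## 6 Conclusions and Open Problems

We showed that, under the social cost objective, the constant guarantees known for one facility with candidate locations do not extend to two or more facilities, even with randomization and predictions. The loss is polynomial on the line and at least linear on trees and in the plane. It first appears with $k+2$ candidate locations.

For two facilities, the difficulty comes entirely from agents located away from the candidates. If all locations and reports lie in $M$, the Proportional mechanism applies and is 4-approximate. The following questions remain open.

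1. For two facilities on the line, the optimal randomized ratio lies between $\Omega(\sqrt n/\log^{5/2}n)$ and $2n-3$. Is a sublinear ratio possible?
2. Theorem 3 does not exclude constant consistency together with linear robustness. Can this pair be achieved for two facilities? By Theorem 4, such a mechanism must use more than the agents' closest candidates.
3. We have no upper bound matching Theorem 5. Is there an SP mechanism for two facilities on trees or in the plane whose ratio is bounded by a function of $n$ alone? The same question applies to three facilities on the line.
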